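# Sharp Congestion Guarantees for Resource Pricing in Non-Monotone Online Learning Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tampubolon and Boche proposed a mechanism in which each resource sets a price from its own congestion, and competing agents respond by dual averaging. In monotone games it keeps the cumulative capacity violation over $T$ rounds at $O(\sqrt T)$. We determine what the same mechanism guarantees in an arbitrary game. Under Slater's condition the worst case is $\Theta(T^{2/3})$. It is $\Theta(T^{5/8})$ for smooth constraints with independent active gradients, and $\Theta(\sqrt T)$ for polytopes with generic capacities. The upper bounds follow from one pathwise inequality, which involves the curvature of the feasible set's support function with respect to the capacities. The matching lower bounds use fixed smooth games with at most eight agents, and hold for every choice of the price progressivity.

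## 1 Introduction

**Dual Averaging - Learners with a Long Memory:** A dual averaging agent adds up her past utility gradients and plays a regularized best response to the sum. Exponential weights is the standard example. An agent who has profited from a resource for a long time therefore holds a large score in its favour. She keeps using it until her accumulated charges cancel that score, even if the current price far exceeds her marginal utility. Control engineers call this effect *windup*.

**Resource Pricing - The Role of Monotonicity:** Tampubolon and Boche [1] let every resource post a price proportional to a discounted running sum of its overloads. They obtain a cumulative violation of order $\sqrt T$. Their theorem does not list monotonicity of the game as a hypothesis, but its proof uses it to pull the population towards a constrained equilibrium. Monotonicity already fails when users benefit from choosing the same server. A resource that sees only its own load cannot check whether it holds.

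**Problem Description:** We ask which action sets and capacities make this mechanism sustainable *whatever the agents' preferences are*, and at what rate.

**Our Contribution:** We introduce a *capacity modulus* $\omega(\delta)$, which depends only on the action sets and the resource constraints. If $\omega(\delta)=O(\delta^q)$, then under the tuning of [1] every game has violation $O(T^{(q+3)/(2q+4)})$. This exponent is attained for each $q\ge1$. The main cases are as follows.

| Action sets and capacities | Worst-case violation |
|---|---|
| Feasible | $\Theta(T^{3/4})$ |
| Slater's condition, as assumed in [1] | $\Theta(T^{2/3})$ |
| Slater, smooth constraints with independent active gradients | $\Theta(T^{5/8})$ |
| Slater, polytopes with nondegenerate capacities | $\Theta(T^{1/2})$ |

Thus the guarantee of [1] fails without monotonicity, even for exponential weights. For exponential weights, however, it can fail only at exceptional capacities. Our upper bounds need neither the trackability condition nor the particular price sensitivity of [1].

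**Relation to prior works:** The discounted dual update and the $O(T^{3/4})$ estimate go back to Mahdavi, Jin and Yang [2]. The upper bound in the first row is a variant of that estimate.

Under Slater's condition, Yu, Neely and Wei [3] obtain $O(\sqrt T)$ for projected gradient steps, by a drift argument over time windows. We borrow the use of such windows. Their extension to exponential weights mixes the iterate with the uniform distribution [4], and [5, 6] require small regret on every time interval. These devices exclude windup. The example in [6] showing that ordinary no-regret learning is insufficient uses time-varying constraints, whereas ours are fixed. Anderson, Iosifidis and Leith [7] design a lazy Lagrangian method with predictions and regularizers centred at past actions. They report violation $O(T^{3/4})$, and $O(T^{5/8})$ when only the right-hand sides vary. In all these works the designer chooses the learner. We know of no earlier bound below $T^{3/4}$, or lower bound above $\sqrt T$, for the agents and prices of [1] in general games.

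Our description of the agents is close to the mean-based learners of Braverman et al. [8], who also build up a learner's score in order to exploit it later. The timer in our examples uses the outward drift of exponential weights in zero-sum games, established by Bailey and Piliouras [9].

## 2 Model Description and Preliminaries

**Basic notations:** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $[\cdot]_+$ for the coordinatewise positive part, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise.

### 2.1 Continuous Game with Shared Resources

Agent $i\in\{1,\dots,N\}$ chooses $x^{(i)}$ from a compact convex set $\mathcal X_i$. The product $\mathcal X$ of these sets has diameter $d$. Her utility is $u_i$, and $v_i=\nabla_{x^{(i)}}u_i$. Our only assumption on $v=(v_i)_i$ is that $\|v\|\le G$ on $\mathcal X$.

The overloads of the resources are $\phi(x)=\mathbf Ax-b$, where $\mathbf A=[\mathbf A_1,\dots,\mathbf A_N]$. Fix $C>0$ with $\|\phi\|\le C$ on $\mathcal X$. Let
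$$\mathcal Q(c)=\{x\in\mathcal X:\phi(x)\le c\mathbf 1\}.$$
We always suppose that $\mathcal Q(0)\neq\emptyset$.

**Assumption 1 (Slater's condition):** There are $s>0$ and $x_*\in\mathcal Q(-s)$.

### 2.2 Agents' Behaviour

Agent $i$ has a continuous strongly convex regularizer $\psi_i$ and a learning rate $\gamma_i>0$. She converts her score $y$ into the action
$$\Phi_i(y)=\arg\max_{x\in\mathcal X_i}\{\langle y,x\rangle-\psi_i(x)\}.$$
Her gradient feedback is disturbed by her component of a martingale difference sequence $(\xi_t)$, with $\mathbb E\|\xi_t\|^2\le\sigma^2$.

### 2.3 Capacity Modulus

**Definition 1:** Let $V(z,c)=\max_{x\in\mathcal Q(c)}\langle z,x\rangle$. Under Assumption 1, the *capacity modulus* is
$$\omega(\delta)=\sup_{\|z\|\le1}\big[2V(z,0)-V(z,\delta)-V(z,-\delta)\big],\qquad 0<\delta\le s.$$

The function $V(z,\cdot)$ is concave, so $\omega\ge0$. Its slope is the total shadow price of capacity for the objective $z$. The modulus therefore measures how abruptly shadow prices can change near the given capacities.

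## 3 Price Mechanism

The mechanism of [1], with constant parameters, starts from $Y_0=0$ and $\Lambda_0=0$. In round $t$ the agents play $X_t^{(i)}=\Phi_i(Y_t^{(i)})$, and the updates are
$$Y^{(i)}_{t+1}=Y^{(i)}_t+\gamma_i\big(v_i(X_t)+\xi^{(i)}_{t+1}-\beta\mathbf A_i^{\mathrm T}\Lambda_t\big),\tag{1}$$
$$\Lambda_{t+1}=\big[(1-\eta)\Lambda_t+\zeta\phi(X_t)\big]_+.\tag{2}$$
The price enters (1) as a cost, as in the proofs of [1]. Here $\beta>0$ is the price sensitivity, $\zeta>0$ is the resources' learning rate, and $\eta\in[0,1]$ is the progressivity. Put
$$\kappa=\beta\zeta,\qquad \bar\eta=1+\eta T.$$
By the *standard tuning* we mean $\gamma_i,\kappa=\Theta(T^{-1/2})$ and $\eta=O(1/T)$. It includes the best constant tuning in [1].

Our upper bounds use only the following property of the agents. Define
$$F(x,z)=\max_{x'\in\mathcal X}\langle z,x'-x\rangle.$$

**Definition 2:** Let $X_0,\dots,X_{T-1}\in\mathcal X$, with prices given by (2). This sequence is a *$\Delta$-leader* if there are vectors $g_t$ with $\|g_t\|\le G$ such that
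$$F(X_t,Z_t)\le\Delta\quad(t<T),\qquad\text{where } Z_t=\sum_{\tau=0}^{t-1}(g_\tau-\beta\mathbf A^{\mathrm T}\Lambda_\tau).$$

For the dynamics (1), take $g_t=v(X_t)$ and write $\Xi_t=\xi_1+\dots+\xi_t$. Then $X_t$ maximizes $\langle Z_t+\Xi_t,x\rangle-\sum_i\psi_i(x^{(i)})/\gamma_i$. Hence every sample path is a $\Delta$-leader with
$$\Delta=\sum_i\frac{\max\psi_i-\min\psi_i}{\gamma_i}+d\max_{t<T}\|\Xi_t\|.\tag{3}$$

## 4 Non-asymptotic Guarantee of the Price Mechanism

We measure congestion by
$$\mathrm{Vio}_T=\max_{t\le T}\Big\|\Big[\sum_{\tau=0}^{t-1}\phi(X_\tau)\Big]_+\Big\|.$$
The time-averaged measure $\mathrm{ANCCVC}_T$ of [1] is at most $\mathbb E[\mathrm{Vio}_T]/T$.

**Theorem 1:** *Let $W=Gd+3C\sqrt{\kappa\Delta}+6\kappa C^2$. Every $\Delta$-leader satisfies $\mathrm{Vio}_T\le\bar\eta\sqrt{2WT/\kappa}$. Under Assumption 1, it also satisfies, for every $\delta\in(0,s]$,*
$$\mathrm{Vio}_T\le\bar\eta\left(\frac{35\,\bar\eta\,W}{\kappa\delta}+\sqrt{\frac{6LT\,\omega(\delta)}{\kappa}}\right),\qquad L=G+\frac{\|\mathbf A\|W}{s}.\tag{4}$$

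The proof is in Appendix A. In a general game an equilibrium is of no use as a reference point, and a fixed Slater point can lag far behind in the scores. We use instead the population's own recent average action. This average is nearly feasible and nearly optimal for the current scores. The modulus $\omega$ bounds the cost of replacing it by a strictly feasible point.

**On the Capacity Modulus:** When $\mathcal X$ is a polytope, call $b$ *nondegenerate* if the polyhedron $P=\{(x,c):x\in\mathcal Q(c)\}$ has no vertex with $c=0$.

**Proposition 2:** *Let Assumption 1 hold.*

*(a) We always have $\omega(\delta)\le d\delta/s$.*

*(b) Let $\mathcal X$ be defined by finitely many convex $C^2$ inequalities $f_j\le0$. Suppose that at each point of $\mathcal Q(0)$ the active constraints among the $f_j$ and $\phi^r$ have linearly independent gradients. Then $\omega(\delta)=O(\delta^2)$.*

*(c) If $\mathcal X$ is a polytope and $b$ is nondegenerate, then $\omega(\delta)=0$ for small $\delta$. Each line parallel to $\mathbf 1$ contains only finitely many degenerate $b$.*

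*(d) Suppose that each agent splits a unit job among the resources, so that each $\mathcal X_i$ is a simplex and $\phi(x)=\sum_ix^{(i)}-b$. If no nonempty set of resources has integer total capacity, then $b$ is nondegenerate.*

**Standard Tuning:** By (3) and Doob's inequality, $\mathbb E\Delta=O(\sqrt T)$. Jensen's inequality then gives $\mathbb EW=O(1)$ and $\mathbb E\sqrt L=O(1)$. So (4) becomes
$$\mathbb E[\mathrm{Vio}_T]=O\big(T^{1/2}/\delta+T^{3/4}\sqrt{\omega(\delta)}\big).$$
Taking $\delta=sT^{-1/(2q+4)}$, or a small constant $\delta$ when $\omega$ vanishes, proves the following.

**Corollary 3:** *Under the standard tuning, every game has $\mathbb E[\mathrm{Vio}_T]=O(T^{3/4})$. If Assumption 1 holds and $\omega(\delta)=O(\delta^q)$, then*
$$\mathbb E[\mathrm{Vio}_T]=O\big(T^{\frac{q+3}{2q+4}}\big).$$
*In cases (a), (b) and (c) of Proposition 2, the bounds are $O(T^{2/3})$, $O(T^{5/8})$ and $O(T^{1/2})$ respectively.*

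**Horizon-independent Parameters:** Take $\eta=0$, noiseless feedback and any fixed $\gamma_i,\beta,\zeta$. If $\omega(\delta)=0$, then
$$\sup_T\mathrm{Vio}_T\le\frac{35}{\delta}\Big(\frac{Gd}{\kappa}+3C\sqrt{\frac\Delta\kappa}+6C^2\Big).$$
The cumulative violation is thus bounded for all time, in every game. It is argued in [1] that a large $\beta$ makes the agents bounce between resources. This may harm the instantaneous load, but the bound above only improves as $\beta$ grows.

**Remark 1:** Theorem 1 also settles some of the closing questions of [1]. The rates $\gamma_i$ and $\zeta$ need not agree. The bound is pathwise, so any tail bound for $\max_t\|\Xi_t\|$ gives a high-probability guarantee. Finally, if agent $i$ sees prices up to $k$ rounds late, Lemma 5 bounds the error in her price term by $2\kappa Ck\|\mathbf A_i\|$. This error can be included in $g_t$, so Corollary 3 tolerates price delays of order $\sqrt T$.

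## 5 Tightness of the Guarantee

**Theorem 4:** *Let the feedback be noiseless, and let $\gamma_i=\zeta=\gamma:=T^{-1/2}$ and $\beta=2$. The instances below do not depend on $T$. They have at most eight agents and three resources, and $C^\infty$ utilities that are linear in each agent's own action.*

*(a) For every $q\in[1,\infty)$ there is an instance satisfying Assumption 1 and $\omega(\delta)=O(\delta^q)$, for which*
$$\inf_{\eta\in[0,1]}\mathrm{Vio}_T=\Omega\big(T^{\frac{q+3}{2q+4}}\big).$$
*For $q=1$, all agents use exponential weights over two options. For $q=2$, the hypothesis of Proposition 2(b) holds.*

*(b) There is a feasible instance with $\inf_{\eta\le\alpha/T}\mathrm{Vio}_T=\Omega(T^{3/4})$ for each fixed $\alpha\geq 0$.*

*(c) There is an instance as in Proposition 2(c) with $\inf_{\eta\in[0,1]}\mathrm{Vio}_T=\Omega(T^{1/2})$.*

Part (a) covers, in particular, every $\eta$ satisfying the trackability condition of [1].

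**Actions and Resources:** Every agent except agent 4 has action set $[-1,1]$ and mirror map $\tanh$. This is exponential weights over two options. The three overloads are
$$\phi^\pm=\pm h+w,\qquad \phi^3=x^{(8)},\qquad\text{where }h=\tfrac12\big(x^{(1)}+x^{(2)}+x^{(3)}\big).$$
Agent 4 controls the common load $w$, as follows.

- For $q=1$, she also uses $\tanh$ on $[-1,1]$. We set $u_4=x^{(4)}$ and $w=(x^{(4)}-1)/8$.
- For $q>1$, she uses the regularizer $\frac12\|\cdot\|^2$ on $\{(w,w'):|w|\le\frac14,\ -1\le w'\le-|w|^q\}$. We set $u_4=w'$.
- For part (b), which we label $q=0$, she is absent and $w=0$.

Part (c) uses only agent 8 and the third resource.

**Utilities:** Write $y^{(i)}=\operatorname{artanh}x^{(i)}$ and
$$I=\log\cosh y^{(5)}+\log\cosh y^{(6)}-y^{(6)}/2.$$
The remaining utilities are
$$u_i=x^{(i)}\Big(\tfrac34\chi_1(y^{(7)})\sum_{j\le3,\,j\ne i}x^{(j)}+\chi_2(y^{(7)})\Big)\qquad(i\le3),$$
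$$u_5=-u_6=x^{(5)}\big(x^{(6)}-\tfrac12\big),\qquad u_7=x^{(7)}\chi_0(I),\qquad u_8=x^{(8)}.$$
Here $\chi_1,\chi_2:\mathbb R\to[0,1]$ are smooth. The function $\chi_1$ equals $0$ on $(-\infty,0]$ and $1$ on $[\frac1{20},\infty)$. The function $\chi_2$ vanishes outside $(0,\frac1{20})$ and has integral $\frac1{40}$. Lemma 8 supplies $\chi_0$, which equals $1$ on $[1,\infty)$. Each composite function is constant near the points where $\operatorname{artanh}$ diverges, so the utilities are smooth on $\mathcal X$.

**Interpretation:** Agents 5 to 7 form a timer that waits $\Theta(T)$ rounds. Meanwhile agent 4 builds a score of order $\sqrt T$. The timer then starts a coordination game among agents 1 to 3, who swing together between two resources and drive up both prices.

Reaching price level $\mu$ takes about $\mu^2/\gamma$ rounds and costs agent 4 a score of about $\mu^3$. For $q=1$ she therefore does not yield until $\mu\approx T^{1/6}$. By then the violation is about $\mu/\gamma=T^{2/3}$. Appendix B gives the proof.

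## 6 Concluding Remarks

Without monotonicity, the guarantee of the price mechanism is governed by how the feasible set varies with the capacities. For exponential weights and strictly feasible capacities, the rate $\sqrt T$ holds in every game, except at degenerate capacities. There it can become $T^{2/3}$, whatever the progressivity.

Our bounds are sharp over classes of instances, and need not be sharp for each instance. The lower bounds concern the price rule (2) with the learning rates of [1], and do not exclude better price rules. We have not treated decreasing learning rates or nonlinear resource constraints.

## References

[1] E. Tampubolon and H. Boche. Pricing mechanism for resource sustainability in competitive online learning multi-agent systems. arXiv, October 2019.

[2] M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.

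[3] H. Yu, M. J. Neely and X. Wei. Online convex optimization with stochastic constraints. NeurIPS, 2017.

[4] X. Wei, H. Yu and M. J. Neely. Online primal-dual mirror descent under stochastic constraints. arXiv:1908.00305.

[5] M. Castiglioni, A. Celli and C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203.

[6] M. Bernasconi, M. Castiglioni and A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575.

[7] D. Anderson, G. Iosifidis and D. J. Leith. Lazy Lagrangians with predictions for online learning. arXiv:2201.02890.

[8] M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.

[9] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.

## A Proof of Theorem 1

The lemmas of Appendices A and B are proved in Appendix C.

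Put $\phi_t=\phi(X_t)$, $B_t=\Lambda_t/\zeta$ and $M=\max_{t\le T}\|B_t\|$. Then $B_{t+1}=[(1-\eta)B_t+\phi_t]_+$. For $t<0$, set $B_t=0$ and $g_t=Z_t=0$, and let $X_t$ be a fixed point of $\mathcal Q(0)$. The recursion and the leader property now hold for all integers $t<T$.

**Lemma 5:** *For $t<T$, we have $\eta\|B_t\|\le C$ and $\|B_{t+1}-B_t\|\le2C$. For $t'\le t\le T$,*
$$\Big\|\Big[\sum_{\tau=t'}^{t-1}\phi_\tau\Big]_+\Big\|\le\bar\eta M.$$

It therefore suffices to bound $M$. Set $\ell=\lfloor\sqrt{\Delta/\kappa}/C\rfloor+1$, so that
$$Gd+\Delta/\ell+2\kappa C^2(\ell+2)\le W.\tag{5}$$
Define the energy
$$\mathcal E_t(x)=\frac1\ell\sum_{j=0}^{\ell-1}F(x,Z_{t-j})+\frac\kappa2\|B_{t+1}\|^2.$$
It is affine in $x$, nonnegative on $\mathcal X$, and zero for $t<0$.

**Lemma 6:** *For $x\in\mathcal X$ and $t<T$,*
$$\mathcal E_t(x)-\mathcal E_{t-1}(x)\le W+\kappa\langle B_t,\phi(x)\rangle.$$

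Summing this inequality at a feasible point gives $\kappa M^2/2\le WT$. This proves the first assertion of the theorem.

Now let Assumption 1 hold. Summing at $x_*$ gives $\kappa s\sum_{t<T}\|B_t\|\le WT$, and hence
$$\|Z_t\|\le LT\qquad(t<T).\tag{6}$$
Fix $\delta\in(0,s]$, note that $\delta\le C$, and put $H=W/(\kappa\delta)$.

**Lemma 7:** *For $t<T$, we have $\mathcal E_t(X_t)\le\frac\kappa2\big(H^2+HM+\|B_{t+1}\|^2\big)$.*

**From nearly feasible to strictly feasible points.** Let $e_t(c)=\min_{x\in\mathcal Q(c)}\mathcal E_t(x)$. Up to a constant in $c$, this is $-V(\bar Z_t,c)$, where $\bar Z_t=\frac1\ell\sum_{j=0}^{\ell-1}Z_{t-j}$. By (6) and $e_t(\delta)\ge0$,
$$e_t(-\delta)\le2e_t(0)+LT\omega(\delta).$$
Convexity gives $e_t(0)\le\frac13e_t(-\delta)+\frac23e_t(\delta/2)$. Combining the two inequalities,
$$e_t(-\delta)\le4e_t(\delta/2)+3LT\omega(\delta).\tag{7}$$

**The window before the peak.** We may assume $M>0$. Fix $t<T$ maximizing $e_t(-\delta)$. Then
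$$\kappa M^2/2\le e_t(-\delta).\tag{8}$$
Let $n=\lceil2\bar\eta M/\delta\rceil$. Apply Lemma 6 at a minimizer for $e_{k-1}(-\delta)$ to obtain
$$e_k(-\delta)\le e_{k-1}(-\delta)+W-\kappa\delta\|B_k\|.$$
Sum this over $t-n<k\le t$. Since $e_t(-\delta)\ge e_{t-n}(-\delta)$, we get
$$\sum_{k=t-n+1}^t\|B_k\|\le nH.\tag{9}$$

**The recent average action.** Let $\bar X=\frac1n\sum_{\tau=t-n}^{t-1}X_\tau$. By Lemma 5, $\bar X\in\mathcal Q(\delta/2)$. For each $\tau$ in this sum, apply Lemma 6 with $x=X_\tau$ in rounds $\tau+1,\dots,t$. Since $\mathcal E_t$ is affine, averaging over $\tau$ gives
$$e_t(\delta/2)\le\mathcal E_t(\bar X)\le\frac1n\sum_{\tau=t-n}^{t-1}\mathcal E_\tau(X_\tau)+nW+\frac\kappa n\sum_{k=t-n+1}^{t}\Big\langle B_k,\sum_{\tau=t-n}^{k-1}\phi_\tau\Big\rangle.$$
We bound the three terms on the right.

- By Lemma 7 and (9), the first is at most $\kappa(H^2/2+HM)$.
- The second is at most $2\kappa\bar\eta HM+W$. Also $W\le\kappa H^2/6$, because $W\ge6\kappa\delta^2$.
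- By $B_k\ge0$, Lemma 5 and (9), the third is at most $\kappa\bar\eta HM$.

Thus $e_t(\delta/2)\le\kappa(\frac23H^2+4\bar\eta HM)$. With (7) and (8), this yields
$$M^2\le32\bar\eta HM+\tfrac{16}3H^2+6LT\omega(\delta)/\kappa.$$
Consequently $M\le35\bar\eta H+\sqrt{6LT\omega(\delta)/\kappa}$, and Lemma 5 gives (4). ∎

## B Proof of Theorem 4

Throughout this appendix, $T$ is sufficiently large.

**Geometry of the instances.** For $q\ge1$, the choice $h=0$, $w=-\frac18$, $x^{(8)}=-\frac12$ gives Assumption 1 with $s=\frac18$. For $q=1$, the bound on $\omega$ is Proposition 2(a).

Let $q>1$, $\|z\|\le1$ and $|c|\le\frac18$. Agents 5 to 8 contribute an affine function of $c$ to $V(z,c)$. The other agents face the constraint $|h|\le c-w$, where $c-w\le\frac38$. The vertices of $[-1,1]^3$ have $h\in\{\pm\frac12,\pm\frac32\}$. So the maximum of a linear form over the part of this cube with $|h|\le r$ is affine in $r\in[0,\frac12]$. After maximizing also over $w'$, we find that, up to an affine function of $c$,
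$$V(z,c)=\max_{-1/4\le w\le c}\varphi(w),\qquad\varphi(w)=a_1w-a_2|w|^q,$$
for some $a_1\in\mathbb R$ and $a_2\in[0,1]$. The right side has derivative $[\varphi'(c)]_+$. Hence $\omega(\delta)\le2q\delta^q$.

For $q=2$, consider a vanishing linear combination of active gradients at a feasible point. If $\phi^+$ or $\phi^-$ is active, then $|h|\le\frac14$, so one of $x^{(1)},x^{(2)},x^{(3)}$ is interior. That coordinate forces the coefficients of $\phi^+$ and $\phi^-$ to be equal, where an inactive constraint has coefficient zero. If both are active, then $w=0$, and the $w$-coordinate forces their sum to vanish. So both coefficients are zero in every case. The remaining active gradients are clearly independent.

**The waiting phase.**

**Lemma 8:** *There are $\theta>0$ and a smooth $\chi_0:\mathbb R\to[-1,1]$, equal to $1$ on $[1,\infty)$, such that for large $T$ some $t_0\in[\theta T/2,T/3]$ satisfies*
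$$Y_t^{(7)}\le0\ \ (t\le t_0),\qquad Y^{(7)}_{t_0}>-\gamma,\qquad Y^{(7)}_{t+1}=Y^{(7)}_t+\gamma\ \ (t\ge t_0).$$

By symmetry, agents 1 to 3 have a common score $y_t$. Put
$$f(y)=\tfrac32\log\cosh y,\qquad h_t=f'(y_t),\qquad p_t=\Lambda_t^+-\Lambda_t^-.$$
Then $y_{t+1}=y_t+\gamma(\chi_1h_t+\chi_2-p_t)$, with $\chi_1$ and $\chi_2$ evaluated at $Y^{(7)}_t$.

We always have $w_t\le0$. For $q>1$, this holds because the score of $w$ is nonpositive, the action set and regularizer are symmetric in $w$, and the maximizer is unique. For the same reason, $w_t=0$ when that score is zero. Writing $U_t=\gamma\sum_{\tau<t}h_\tau$, induction in (2) now gives
$$\Lambda_t^\pm\le\max_{t'\le t}\ \pm(U_t-U_{t'}).\tag{10}$$

For $t\le t_0$ we have $y_t=\Lambda_t^\pm=0$. In these rounds $w_t=0$ if $q\ne1$, and $|w_t|\le e^{-2\gamma t}/4$ if $q=1$. In either case,
$$\gamma\sum_{t<t_0}|w_t|\le1.\tag{11}$$

**The initial push.** Let $t_1$ be the first round with $Y_t^{(7)}\ge\frac1{20}$. Then $\gamma(t_1-t_0)\le0.06$. The Riemann sum $S=\gamma\sum_{t<t_1}\chi_2(Y^{(7)}_t)$ tends to $\frac1{40}$.

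Let $\bar y=\max_{t\le t_1}|y_t|$. Up to round $t_1$ we have $|h_t|\le1.5\bar y$, and $|p_t|\le0.09\bar y$ by (10). Together these terms move $y$ by at most $\bar y/10$. So $\bar y\le\frac{10}9S$ and $y_{t_1}\ge\frac89S$, which gives $\frac1{50}\le y_{t_1}\le1$.

**The resonance.** From round $t_1$ on, the dynamics are
$$y_{t+1}=y_t+\gamma(h_t-p_t),\qquad\Lambda^\pm_{t+1}=\big[\Lambda_t^\pm+\gamma(\pm h_t-\rho_t^\pm)\big]_+,\tag{12}$$
with losses $\rho_t^\pm=|w_t|+\eta\Lambda_t^\pm/\gamma$.

**Lemma 9:** *There is an absolute constant $K\ge1$ with the following property. Let $\varepsilon=1/(4K)$, and let $\mu$ and $1/\gamma$ be sufficiently large. No solution of (12) with $\frac1{50}\le y_{t_1}\le1$ satisfies*
$$0\le\Lambda_t^\pm\le\mu\quad\text{and}\quad0\le\rho_t^\pm\le\varepsilon/\mu$$
*throughout $t_1\le t\le t_2:=t_1+\lfloor K\mu^2/\gamma\rfloor$.*

Choose $\mu=c_0T^{1/(2q+4)}$, where $c_0>0$ is a small constant. Then $t_2\le T$ and $\gamma(t_2-t_0)\le2K\mu^2$.

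Let $t\in[t_0,t_2]$, and suppose that neither $\Lambda^+$ nor $\Lambda^-$ has exceeded $\mu$ by round $t$. We claim that
$$|w_t|\le\varepsilon/(2\mu).\tag{13}$$
This is trivial for $q=0$. In the other cases we use
$$\gamma t\ge\theta\sqrt T/2,\qquad\gamma\sum_{\tau<t}(\Lambda_\tau^++\Lambda_\tau^-)\le4K\mu^3.$$

For $q=1$, the score of agent 4 is at least $\theta\sqrt T/2-K\mu^3\ge\theta\sqrt T/4$. So $|w_t|\le e^{-\theta\sqrt T/2}$, which implies (13).

For $q>1$, her scores $(Y,Y')$ satisfy $|Y|\le8K\mu^3$ and $Y'\ge\theta\sqrt T/2$. Comparing her action with the origin gives $Y'|w_t|^q\le|Y||w_t|$. Therefore
$$|\mu w_t|^{q-1}\le16Kc_0^{q+2}/\theta,$$
which implies (13) for small $c_0$.

Suppose now that $\eta\le\eta_0:=\varepsilon\gamma/(2\mu^2)$. By (13), the losses are at most $\varepsilon/\mu$ as long as the prices are at most $\mu$. Lemma 9 shows that one of the prices first exceeds $\mu$ in some round $t_*\le t_2$. By (10), $|U_t|>\mu/2$ for some $t\le t_*$. By (11) and (13),
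$$\gamma\sum_{\tau<t}|w_\tau|\le1+K\varepsilon\mu=1+\mu/4.$$
One of the first two resources therefore has cumulative overload at least
$$(\mu/4-1)/\gamma=\Omega\big(T^{\frac{q+3}{2q+4}}\big).$$
For $q=0$ we have $\eta_0=\varepsilon/(2c_0^2T)$, which exceeds $\alpha/T$ for small $c_0$. This proves (b), and it proves (a) for $\eta\le\eta_0$.

**Large progressivity.** The third resource covers the remaining cases.

**Lemma 10:** *The subsystem consisting of agent 8 and the third resource has $\mathrm{Vio}_T\ge\sqrt T/4$ for every $\eta$. If $\eta\ge2/T$, it also has*
$$\mathrm{Vio}_T\ge\sqrt T\,\big(\min\{\sqrt T/2,\ \eta T/16\}-6\big).$$

If $q\ge1$ and $\eta>\eta_0$, then $\eta T=\Omega(T^{q/(2q+4)})$, which is $\Omega(T^{1/(2q+4)})$. So Lemma 10 completes (a). It also proves (c), since the vertices of $P$ for this subsystem have $c=\pm1$. ∎

## C Proofs

**Proof of Proposition 2:** (a) If $x\in\mathcal Q(0)$, then $x+\frac\delta s(x_*-x)\in\mathcal Q(-\delta)$. Hence $V(z,-\delta)\ge V(z,0)-d\delta/s$ for $\|z\|\le1$. Also $V(z,\delta)\ge V(z,0)$.

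(b) By compactness there is $\nu>0$ such that, at every $x\in\mathcal Q(0)$, the constraints with value at least $-\nu$ have independent gradients, with smallest singular value at least $\nu$. So there is a vector $e$, bounded uniformly in $x$, such that $\langle\nabla f_j(x),e\rangle=0$ and $\langle\nabla\phi^r,e\rangle=1$ for these constraints. For small $\delta$, the points $x^\pm=x\pm\delta e$ then satisfy
$$\phi(x^\pm)\le\pm\delta\mathbf 1,\qquad f_j(x^\pm)\le c_1\delta^2,$$
with $c_1$ independent of $x$.

Independence also provides a point $\hat x$ at which all constraints are at most $-\hat s$, for some $\hat s>0$. Let $\lambda=c_1\delta^2/\hat s$. For small $\delta$, the points $(1-\lambda)x^\pm+\lambda\hat x$ belong to $\mathcal Q(\pm\delta)$. Their sum is $2x+2\lambda(\hat x-x)$. Choosing $x$ optimal for $V(z,0)$ gives $\omega(\delta)\le2\lambda d$.

(c) The polyhedron $P$ is the convex hull of its finitely many vertices, plus the ray in the $c$-direction. The graph of $V(z,\cdot)$ is the upper boundary of the image of $P$ under $(x,c)\mapsto(c,\langle z,x\rangle)$. Its kinks therefore lie among the $c$-coordinates of the vertices, whatever $z$ is. Moving $b$ parallel to $\mathbf 1$ translates this finite set. Both claims follow.

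(d) Let $x\in\mathcal Q(0)$. Join agent $i$ to resource $r$ whenever $x^{(i)}_r>0$. The total load in a connected component is its number of agents. Hence every component contains a resource with spare capacity. Shifting load along paths from that resource gives a direction $e$ with $(\mathbf Ae)_r=1$ at all tight resources, and with $x\pm\lambda e\in\mathcal X$ for small $\lambda$. Then $(x\pm\lambda e,\pm\lambda)\in P$ for small $\lambda$, so $(x,0)$ is not a vertex. ∎

**Proof of Lemma 5:** Induction in $\|B_{t+1}\|\le(1-\eta)\|B_t\|+C$ gives $\eta\|B_t\|\le C$. Since $[\cdot]_+$ is nonexpansive, $\|B_{t+1}-B_t\|\le\|\phi_t-\eta B_t\|\le2C$.

Next, $\phi_\tau\le B_{\tau+1}-B_\tau+\eta B_\tau$. Summing gives $\sum_{\tau=t'}^{t-1}\phi_\tau\le B_t+\eta\sum_{\tau=0}^{T-1}B_\tau$. The right side is nonnegative and has norm at most $\bar\eta M$. ∎

**Proof of Lemma 6:** The leader property and the definition of $F$ give
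$$F(x,Z_t)\le\Delta+\langle Z_t,X_t-x\rangle,\qquad F(x,Z_{t-\ell})\ge\langle Z_{t-\ell},X_t-x\rangle.$$
With $\bar B=\frac1\ell\sum_{j=1}^\ell B_{t-j}$, it follows that
$$\frac{F(x,Z_t)-F(x,Z_{t-\ell})}\ell\le\frac\Delta\ell+Gd+\kappa\langle\bar B,\phi(x)-\phi_t\rangle.$$
By Lemma 5, $\|\bar B-B_t\|\le C(\ell+1)$. Replacing $\bar B$ by $B_t$ therefore costs at most $2\kappa C^2(\ell+1)$. Moreover,
$$\|B_{t+1}\|^2\le\|B_t+(\phi_t-\eta B_t)\|^2\le\|B_t\|^2+2\langle B_t,\phi_t\rangle+4C^2.$$
Add $\kappa/2$ times this inequality to the previous one. The terms in $\langle B_t,\phi_t\rangle$ cancel, and (5) gives the claim. ∎

**Proof of Lemma 7:** For $x\in\mathcal X$ and $j\ge0$,
$$\langle Z_{t-j},x-X_t\rangle\le\Delta+\langle Z_t-Z_{t-j},X_t-x\rangle\le\Delta+j(Gd+2\kappa CM).$$
So the first term of $\mathcal E_t(X_t)$ is at most $\Delta+\ell Gd+\kappa\ell CM$. By (5), $\Delta+\ell Gd\le\ell W$ and $\ell\le W/(2\kappa C^2)$. Since $\delta\le C$, we obtain $\ell W\le\kappa H^2/2$ and $\kappa\ell CM\le\kappa HM/2$. ∎

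**Proof of Lemma 8:** Regard $I$ as a function of the scores of agents 5 and 6. It is coercive, and its Hessian is positive definite and bounded by the identity. Its gradient is $(x^{(5)},x^{(6)}-\frac12)$, and $I_0=0>\min I$.

The score increment $\gamma(x^{(6)}-\frac12,-x^{(5)})$ is orthogonal to this gradient. Hence $0\le I_{t+1}-I_t\le2\gamma^2$. The compact set $\{0\le I\le1\}$ does not contain the minimizer. So there is an absolute constant $a\in(0,1]$ with $I_{t+1}-I_t\ge a\gamma^2$ whenever $I_t\le1$.

Let $\theta=a/10$. Choose $\chi_0=-1$ on $(-\infty,\theta]$ and $\chi_0=1$ on $[\theta(1+a/4),\infty)$. The sequence $I_t$ spends at least $\theta T/2$ rounds in the first interval, and at most $\theta T/4+1$ rounds between the two. It enters the second within $T/8+1$ rounds.

Thus $Y^{(7)}$ is nonpositive until that moment, is negative at that moment, and afterwards increases by $\gamma$ per round. Let $t_0$ be the last round in which it is nonpositive. Then $\theta T/2\le t_0\le T/4+2$. ∎

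**Proof of Lemma 9:** Suppose that such a solution exists. Define
$$E_t^1=f(y_t)+\tfrac12\big((\Lambda_t^+)^2+(\Lambda_t^-)^2\big),\qquad E_t^2=2f(y_t)+\tfrac12p_t^2,\qquad E_t=\min\{E_t^1,E_t^2\}.$$
Then $E_{t_1}\ge f(\frac1{50})>0$.

*Step 1: one round.* Convexity of $f$ and of $\frac12[\cdot]_+^2$ gives
$$E^1_{t+1}-E^1_t\ge\gamma h_t(h_t-p_t)+\gamma(h_tp_t-2\varepsilon)=\gamma(h_t^2-2\varepsilon).$$
If both new prices are positive, then $p_{t+1}=p_t+\gamma(2h_t-\rho_t^++\rho_t^-)$. The same argument gives $E^2_{t+1}-E^2_t\ge\gamma(2h_t^2-\varepsilon)$. If one new price is zero, then $E^2_{t+1}\ge E^1_{t+1}$. In both cases,
$$E_{t+1}\ge E_t+\gamma(h_t^2-2\varepsilon).\tag{14}$$

*Step 2: one window.* Consider $n=\lceil1/\gamma\rceil$ consecutive rounds starting at $t$, and put $\vartheta^2=\gamma\sum_{j<n}h_{t+j}^2$. The constants in this step are absolute, because we use only $\varepsilon\le1$.

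By Cauchy–Schwarz, $\gamma\sum_{j<n}|h_{t+j}|\le\sqrt2\,\vartheta$. Each price changes by at most $\gamma(|h|+1/\mu)$ per round. So for $j<n$,
$$p_{t+j}=p_t+O(\vartheta+1/\mu),\qquad y_{t+j}=y_t-\gamma jp_t+O(\vartheta+1/\mu).$$
The first and last quarters of the window each contain a round with $|h|=O(\vartheta)$. If $\vartheta$ is small, then $|y|=O(\vartheta)$ in these two rounds. They are at least $1/(3\gamma)$ apart, so $|y_t|+|p_t|=O(\vartheta+1/\mu)$. This gives $E_t\le E_t^2=O((\vartheta+1/\mu)^2)$.

Consequently there is an absolute constant $c_2\in(0,1]$ such that, for large $\mu$, the inequality $E_t\ge f(\frac1{50})$ forces $\vartheta^2\ge c_2$.

*Step 3: growth.* Set $K=100/c_2$. By (14) and induction, each successive window raises $E$ by at least $c_2-4\varepsilon\ge c_2/2$. At least $K\mu^2/2-1$ windows fit between $t_1$ and $t_2$. Hence $E$ reaches $25\mu^2-1$.

*Step 4: contradiction.* The score changes by at most $2\gamma\mu$ per round. If $y_t>9\mu^2$, then, since $y_{t_1}\le1$, the score exceeded $1$ in at least $4\mu/\gamma$ consecutive earlier rounds. In those rounds $h\ge\frac32\tanh1>1.1$, so $\Lambda^+$ grew by at least $\gamma$ in each. This contradicts $\Lambda^+\le\mu$. The case $y_t<-9\mu^2$ is symmetric.

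Thus $|y_t|\le9\mu^2$ and $E_t\le E_t^1\le15\mu^2$ throughout, contrary to Step 3. ∎

**Proof of Lemma 10:** Dropping indices, the subsystem is
$$x_t=\tanh y_t,\qquad y_{t+1}=y_t+\gamma(1-2\Lambda_t),\qquad\Lambda_{t+1}=[(1-\eta)\Lambda_t+\gamma x_t]_+.$$
Up to and including the first round with $\Lambda_t\ge\frac14$, we have $y_t\ge\gamma t/2$ and $\Lambda_t\le\gamma\sum_{\tau<t}x_\tau$. If that round is at most $T$, the violation is at least $\sqrt T/4$. Otherwise $\sum_{t<T}x_t=\Omega(T)$. This proves the first claim.

For the second claim, $(\log\cosh)''\le1$ and $\eta\Lambda_t\le\gamma$ give
$$\log\cosh y_{t+1}-\log\cosh y_t\le\gamma x_t(1-2\Lambda_t)+\tfrac12\gamma^2(1+4\Lambda_t^2),$$
$$\Lambda_{t+1}^2-\Lambda_t^2\le2\gamma\Lambda_tx_t-2\eta\Lambda_t^2+4\gamma^2.$$
Add these inequalities and sum over $t<T$. Using $\gamma^2T=1$ and $\eta\ge2\gamma^2$, we obtain
$$\gamma\sum_{t<T}x_t\ge\log\cosh y_T+\eta\sum_{t<T}\Lambda_t^2-5.$$
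If $\sum_{t<T}\Lambda_t\le T/4$, then $y_T\ge\sqrt T/2$, so $\log\cosh y_T\ge\sqrt T/2-1$. Otherwise $\sum_{t<T}\Lambda_t^2\ge T/16$. The claim follows in both cases. ∎
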